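\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{\bf Inference of Hawkes processes with inhibition and hidden neurons: the minimax exponent is $1/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hawkes process fitted to neuronal recordings sees only part of the network, so the meaning of the estimated interactions is unclear. We study this problem for exponential Hawkes processes with inhibition, allowing any number of hidden neurons with arbitrary signs, feedback and common input. If a recorded neuron is self-inhibiting, we prove that its decay rate and the weights it receives from recorded neurons, relative to its baseline, are identifiable without any genericity assumption. They can be estimated from two spike trains of duration $T$ with error $T^{-1/7+\varepsilon}$, uniformly over networks of any size with bounded total activity. A lower bound of order $T^{-1/7}$ shows that this exponent is optimal. Inhibition is what makes the problem tractable: over excitatory networks, the same weights cannot be estimated at any polynomial rate. The estimator locates a singularity created by pairs of restart times, which hidden neurons can neither remove nor imitate. We also show that a single hidden excitatory neuron can cause the usual maximum likelihood estimator to lose all inhibition.
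\end{abstract}

\section{Introduction}

Hawkes processes \citep{Hawkes} describe events whose rate depends on past events. In neuroscience, each component is a neuron, each event is a spike, and the interaction functions are read as synapses. Since synapses may be inhibitory, the intensity is taken to be the positive part of a signed sum \citep{BM}. For exponential kernels with one decay rate per receiving neuron, \citet{BMS23} made the likelihood explicit by computing the \emph{restart times}, at which an intensity leaves zero. They proved identifiability under full observation and estimated a connectivity graph on 223 recorded neurons.

Their paper ends with a question. The recorded neurons are a fraction of the network, so how should the estimated interactions be interpreted? Hidden neurons act as common input and as relays. They also make the intensities, and hence the restart times, unobservable.

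In this paper, we determine how well the true interactions between recorded neurons can be learned when the rest of the network is unknown. We consider the decay rate $\beta_i$ of a recorded neuron and its weights $\alpha_{ij}/\mu_i$. These give the direction, the sign and the relative strength of each recorded synapse. The results are as follows.
\begin{enumerate}
\item If neuron $i$ is self-inhibiting, these quantities can be estimated with error $T^{-1/7+\varepsilon}$ from the spike trains of $i$ and $j$ alone. The bound is uniform in the number and wiring of the hidden neurons (Theorem~\ref{th:upper}).
\item No estimator of the weights does better than $T^{-1/7}$ (Theorem~\ref{th:lower}).
\item Without inhibition, no polynomial rate is possible (Theorem~\ref{th:exc}).
\item If hidden neurons are ignored, all negative entries of the exact maximum likelihood estimator can vanish in the limit (Proposition~\ref{prop:mle}).
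\end{enumerate}
The hidden network is never reconstructed, and it need not be identifiable. We assume neither stationarity nor mixing.

Section~\ref{sec:model} presents the model and related work. Section~\ref{sec:est} constructs the estimator and states the results. Section~\ref{sec:disc} discusses their limitations. The proofs are in the appendices.

\section{The partially observed Hawkes process}\label{sec:model}

\subsection{Definition}

Consider $d\ge2$ neurons with spike trains $N^1,\dots,N^d$. Neuron $k$ has a baseline $\mu_k>0$, a decay rate $\beta_k>0$ and interaction functions $\alpha_{kl}e^{-\beta_kt}$, with $\alpha_{kl}\in\mathbb R$. We write $\gamma_{kl}=\alpha_{kl}/\mu_k$. The intensity of $N^k$ is $\mu_kV_k(t^-)^+$, where
\[
V_k(t)=1+(V_k(0)-1)e^{-\beta_kt}+\sum_{l=1}^d\gamma_{kl}\int_{(0,t]}e^{-\beta_k(t-s)}\,dN^l(s).
\]
The process $V$ is Markov. The choice $V(0)=\one=(1,\dots,1)$ is the empty history of \citet{BMS23}. We also allow $V(0)$ to be random, which covers stationary versions.

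Only $N^1$ and $N^2$ are observed, on $[0,T]$. All other neurons are called hidden, and $d$ is unknown. The parameter of interest is
\[
\theta=(\beta_1,\gamma_{11},\gamma_{12}).
\]
If more neurons are recorded, the results apply to each ordered pair. We write $\|\cdot\|$ for the maximum norm and $\bar\gamma_k=\max_l|\gamma_{lk}|$.

\begin{assumption}\label{ass}
For a constant $B\ge2$:
\begin{enumerate}
\item[(i)] $1/B\le\beta_k\le B$ for all $k$, and $\mu_1,\mu_2\ge1/B$;
\item[(ii)] $\sum_k\mu_ke^{\bar\gamma_k/B}\le B$;
\item[(iii)] $\sup_{t\ge0}\EE\,e^{\|V(t)\|/B}\le B$.
\end{enumerate}
\end{assumption}

Let $\cC_B$ be the class of all networks, of any finite size and with any initial law, that satisfy Assumption~\ref{ass}. Let $\cC_B^-$ be the subclass where $\gamma_{11}\le-1/B$, and $\cC_B^+$ the subclass where all weights are non-negative. In $\cC_B$ we have $\bar\gamma_1,\bar\gamma_2\le\Gamma:=2B\log B$. Hence in $\cC_B^-$,
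\[
\theta\in\Theta:=[1/B,B]\times[-\Gamma,-1/B]\times[-\Gamma,\Gamma].
\]

\begin{remark}
Suppose that the matrix $(\alpha_{kl}^+/\beta_k)$ has spectral radius less than one and that the history is empty. Then the network belongs to $\cC_B$ for large $B$. Indeed, by thinning, its spikes are among those of the linear process with weights $\alpha_{kl}^+$. The counts of that process on unit intervals have a uniformly bounded exponential moment \citep{Leblanc}, and (iii) follows from Jensen's inequality.
\end{remark}

\subsection{Related work}

Restart times were introduced by \citet{BMS21} and extended to several dimensions by \citet{BMS23}. These papers, like the Bayesian theory of \citet{Sulem}, assume full observation. \citet{Brinkman} describe how hidden neurons distort fitted interactions.

Guarantees under partial observation mostly concern linear processes. \citet{WS} correct for hidden nodes in high dimension. \citet{JH} identify latent structures through rank constraints, under faithfulness and path conditions. \citet{BCMS} treat a process superposed with Poisson noise. Closest in aim are \citet{MS}, who recover the undirected graph between the observed nodes of a sparse excitatory network from the order of nearly simultaneous events. \citet{DGNP} detect signed synapses from pairs of spike trains in the Galves--L\"ocherbach model, where every spike resets the potential and erases the hidden past. A Hawkes neuron has no such reset. One may view our method as finding a substitute for it at the restart times. To our knowledge, neither identifiability nor a minimax rate was known for the rectified model with an unknown hidden network.

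Several of our tools are classical. Locating a singularity with a derivative kernel is standard in change-point estimation \citep{GTZ}, and so is the use of moment matching in lower bounds \citep{LNS}. The separation of low and high frequencies in Appendix~\ref{app:fourier} is borrowed from microlocal analysis.

\section{Estimation with hidden neurons}\label{sec:est}

\subsection{Introductory example}

Suppose that $\gamma_{11}<0$ and that neuron 1 fires just as $V_1$ reaches zero. Its potential is then $\gamma_{11}$, whatever the hidden neurons did before. If no spike reaches it in the meantime, it restarts after exactly $\beta_1^{-1}\log(1-\gamma_{11})$ units of time.

More generally, put $Y_k(t)=e^{\beta_kt}V_k(t)$. For two spikes of neuron 1 at times $t_a<t_b$,
\begin{equation}\label{eq:identity}
Y_1(t_b^-)-Y_1(t_a^-)=
\underbrace{e^{\beta_1t_b}-e^{\beta_1t_a}+\sum_{j=1}^2\gamma_{1j}\int_{[t_a,t_b)}e^{\beta_1s}dN^j(s)}_{\Phi}
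+\underbrace{\sum_{k\ge3}\gamma_{1k}\int_{[t_a,t_b)}e^{\beta_1s}dN^k(s)}_{H}.
\end{equation}
The term $\Phi$ depends only on $\theta$ and the recorded spikes. The term $H$ vanishes with positive probability. When it does, the likelihood contains the factor $y^+(y+\Phi)^+$, where $y=Y_1(t_a^-)$ is unknown. Averaging over $y$ with a smooth density gives a function of $\Phi$ whose third derivative jumps at zero. At resolution $h$, this is a perturbation of size $h^3$ on a set of probability $h$. It should be detectable when $Th^7$ is large.

This argument is only a heuristic. The law of $y$ need not be smooth. Moreover, the hidden neurons are rectified too, and their restart times create many other singularities. We remove these by placing a long block of recorded spikes before each of the two distinguished ones.

\subsection{Restart times and the estimator}\label{sec:estimator}

Fix an integer $m\ge\max(76,B)$, and put $M=4m+5$, $K=2M^3+M$ and $n=2K+3$. Consider the sequence of neuron labels
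\[
w=(\underbrace{1,\dots,1}_{K},\,1,\,2,\,\underbrace{1,\dots,1}_{K},\,1).
\]
The two braced groups are the \emph{blocks}. The indices $a=K+1$ and $b=n$ are the \emph{marks}. For $\vartheta=(\tilde\beta,\tilde\gamma_1,\tilde\gamma_2)\in\Theta$ and times $t=(t_1,\dots,t_n)$, define
\[
\Phi_\vartheta(t)=e^{\tilde\beta t_b}-e^{\tilde\beta t_a}+\sum_{a\le l<b}\tilde\gamma_{w_l}e^{\tilde\beta t_l}.
\]
Let $L\ge1$ be a window length, depending only on $B$ and $m$, which is chosen in Appendix~\ref{app:positive}. Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $\{0<t_1<\dots<t_n<L\}$. We require $\chi=1$ when all $n+1$ gaps are at least $1/L$. Finally, set
\[
R=T^{1/(7m+1)},\qquad h=R^{-m},\qquad \psi(x)=\frac{d^4}{dx^4}e^{-x^2/2}.
\]

Cut $[0,T]$ into $\lfloor T/L\rfloor$ windows $(jL,(j+1)L]$. If the recorded spikes in window $j$ form exactly the sequence $w$, at times $jL+t_1,\dots,jL+t_n$, let
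\[
U_j(\vartheta)=\chi(t)\,\psi\big(\Phi_\vartheta(t)/h\big).
\]
Otherwise let $U_j(\vartheta)=0$. The estimator $\hat\theta_T$ is any maximiser of $\sum_jU_j(\vartheta)$ over a regular grid of mesh $h^6$ in $\Theta$. In words, it selects the parameter for which the estimated fourth derivative of the density of $\Phi_\vartheta$ is largest at zero.

The analysis rests on a Fourier estimate. Let $p_v(t)$ be the density of the event that, starting from $V(0)=v$, the recorded spikes in $(0,L]$ form exactly $w$ at times $t$. Put
\[
I(\xi)=\int\chi(t)\,p_v(t)\,e^{\ii\xi\Phi_\vartheta(t)}\,dt .
\]
The constants $C,c>0$ below depend only on $B$ and $m$. We write $O_v(x)$ for a quantity bounded by $C(1+\|v\|)^Cx$.

\begin{proposition}\label{prop:fourier}
Consider a network in $\cC_B^-$. Let $R\ge C$, $R^{15}\le|\xi|\le R^{m+1}$ and $\vartheta\in\Theta$.
\begin{enumerate}
\item In all cases, $I(\xi)=O_v(R^6\xi^{-4})$.
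\item If $|\xi|\,\|\vartheta-\theta\|\ge R^9$, then $I(\xi)=O_v(R^{-1}\xi^{-4})$.
\item If $\vartheta=\theta$, then $I(\xi)=\xi^{-4}\int e^{-\ii\xi H}d\nu+O_v(R^{-1}\xi^{-4})$. Here $\nu$ is a positive measure on spike configurations, independent of $\xi$, with mass $O_v(1)$. Moreover, $\nu(H=0)\ge c$ when $\|v-\one\|\le1/4$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:fourier}.

\subsection{Rate of convergence and identifiability}

\begin{theorem}[Upper bound]\label{th:upper}
Let $B\ge2$ and $\varepsilon>0$. Choose $m$ so that, in addition, $(m-16)/(7m+1)\ge1/7-\varepsilon$. Then
\[
\lim_{T\to\infty}\ \sup_{\cC_B^-}\ \PP\big(\|\hat\theta_T-\theta\|>T^{-1/7+\varepsilon}\big)=0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. No separation condition is imposed on the hidden neurons. They may have arbitrarily small weights, share the decay rate of neuron 1, or receive exactly the same input as it does. Applying the theorem to each pair of recorded neurons gives the following.

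\begin{corollary}[Identifiability and graph recovery]
Consider two networks, possibly of different sizes, that satisfy Assumption~\ref{ass} for some $B$. Suppose that they give the same law to the spike trains of a set $O$ of at least two neurons. If $i\in O$ is self-inhibiting in both, then they have the same $\beta_i$ and the same $\alpha_{ij}/\mu_i$ for every $j\in O$. For large enough $B$ and $\varepsilon<1/56$, thresholding the estimated weights at $T^{-1/8}$ recovers the signs of these $\alpha_{ij}$, including the zeros, with probability tending to one.
\end{corollary}

\subsection{On the optimality of the rate and the role of inhibition}

In the next two statements, the infimum is over all estimators based on $(N^1,N^2)$ observed on $[0,T]$.

\begin{theorem}[Lower bound]\label{th:lower}
There are absolute constants $B_0,c_0>0$ such that, for $B\ge B_0$ and $j\in\{1,2\}$,
\[
\liminf_{T\to\infty}\ \inf_{\hat\gamma}\ \sup_{\cC_B^-}\ \PP\big(|\hat\gamma-\gamma_{1j}|\ge c_0T^{-1/7}\big)\ge\frac14 .
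\]
\end{theorem}

\begin{theorem}[Excitatory networks]\label{th:exc}
For $B\ge B_0$ and every $\varepsilon>0$,
\[
\liminf_{T\to\infty}\ \inf_{\hat\gamma}\ \sup_{\cC_B^+}\ \PP\big(|\hat\gamma-\gamma_{12}|\ge T^{-\varepsilon}\big)\ge\frac12 .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:exc}. Both use an empty history and hidden neurons that are independent Poisson processes. Thus hidden feedback does not worsen the exponent. In both proofs, weak hidden input imitates a change of the baseline. If the intensity never reaches zero, the imitation can be made accurate to any order. With inhibition, pairs of restart times expose it.

\subsection{Maximum likelihood when hidden neurons are ignored}

Let $(\tilde\mu,\tilde\alpha,\tilde\beta)$ maximise the exact likelihood of the two-dimensional model, fitted to $(N^1,N^2)$ on $[0,T]$. The maximum is taken over a compact set on which baselines and decay rates are positive, and which contains a point with non-negative weights.

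\begin{proposition}\label{prop:mle}
Consider a network in $\cC_B$ such that $V_3\equiv1$ and $\gamma_{13},\gamma_{23}>0$. Then almost surely $\liminf_{T\to\infty}\tilde\alpha_{ij}\ge0$ for all $i,j\in\{1,2\}$, whatever the true values of $\alpha_{ij}$.
\end{proposition}

The proof is in Appendix~\ref{app:mle}. The hidden neuron occasionally causes a spike at a time when the fitted intensity is zero, and one such spike makes the likelihood vanish.

\section{Discussion}\label{sec:disc}

Interactions received by a self-inhibiting neuron keep their meaning under partial observation. They are determined by the recorded spike trains, and the minimax exponent for learning them is $1/7$ instead of the parametric $1/2$.

There are several limitations. A factor $T^\varepsilon$ separates the two bounds. The estimator uses very long spike patterns and its constants are enormous, so it establishes the exponent but is not a practical procedure. The number of hidden neurons is unrestricted, but their total activity is bounded through $B$. Finally, we estimate $\alpha_{ij}/\mu_i$ rather than $\alpha_{ij}$ and $\mu_i$ separately. The lower bounds concern these ratios, and do not exclude a faster test for the mere presence of a synapse.

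It would be of interest to replace the bound on total activity by a local one, and to treat neurons that are inhibited only by other neurons.

\appendix

\section{Proof of Proposition~\ref{prop:fourier}}\label{app:fourier}

By conjugation we may assume $\xi>0$. A term is called \emph{negligible} if it is $O_v(R^{-1}\xi^{-4})$. Since $\xi\le R^{m+1}$, any term $O_v(R^{-M})$ is negligible.

The idea is to expand the likelihood in the high frequencies of the positive part. The blocks force two of these frequencies to have size $\xi$. We then show that they must sit at the marks.

\subsection{The likelihood and a dominating process}

Let $\omega$ be the configuration of hidden spikes in $(0,L)$. Integration in $d\omega$ means summing over their number and labels, and integrating over their ordered times. Write each spike, hidden or recorded, as a pair $(u,l)$ of a time and a neuron. Then
\begin{equation}\label{eq:Y}
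Y_k(s)=e^{\beta_ks}+v_k-1+\sum_{(u,l):\,u\le s}\gamma_{kl}e^{\beta_ku}.
\end{equation}
For a real function $f$, called the link, define
\[
\cL_f(t,\omega)=\prod_{(s,k)}\mu_ke^{-\beta_ks}f\big(Y_k(s^-)\big)\ \exp\Big(-\sum_k\mu_k\int_0^Le^{-\beta_ks}f(Y_k(s))\,ds\Big),
\]
where the product is over all spikes. We have $p_v(t)=\int\cL_+(t,\omega)\,d\omega$, where $\cL_+$ corresponds to $f(y)=y^+$.

Let $\bar V$ be the potentials computed without the recorded spikes, so that $\|V-\bar V\|\le n\Gamma$. Let $\bar\cL(\omega)$ be the likelihood of $\omega$ for the process made of the hidden neurons alone, with intensities $\mu_k(\bar V_k^++n\Gamma+1)$. It does not depend on $t$. Put
\[
Z=1+\|v\|+\sum_{(u,k)\in\omega}(1+\bar\gamma_k).
\]
Under $\bar\cL$, the running value of $Z$ jumps by $1+\bar\gamma_k$ at rate at most $C\mu_kZ$. Assumption~\ref{ass}(ii) and Gr\"onwall's lemma therefore give
\begin{equation}\label{eq:moments}
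\int Z^p\bar\cL\,d\omega=O_v(1)\qquad\text{for every fixed }p .
\end{equation}

Call a quantity \emph{dominated} if it is bounded by $CZ^C\bar\cL$. If $|f(y)-y^+|\le1$ for all $y$, then $\cL_f$ is dominated. Indeed, the factor of each hidden spike is at most the corresponding factor of $\bar\cL$. The factor of each recorded spike is at most $CZ$. The exponential is at most $C$ times that of $\bar\cL$, because $\sum_k\mu_k\le B$. The same bound holds if some of the factors $f(Y_k(s^-))$ are replaced by numbers of modulus at most one.

\subsection{Expansion in the high frequencies}

Let $\phi$ be smooth and even, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Write $y^+=\sigma_R(y)+\varrho_R(y)$, where
\[
\varrho_R(y)=-\frac1{2\pi}\int\frac{1-\phi(q/R)}{q^2}\,e^{\ii qy}\,dq .
\]
Then $|\varrho_R|\le C/R$ and $\sigma_R''(y)=\frac1{2\pi}\int\phi(q/R)e^{\ii qy}dq$. Hence $|\sigma_R^{(s)}|\le C_sR^{s-1}$ for $s\ge1$.

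Apply Taylor's formula of order $M-1$ to $\tau\mapsto\cL_{\sigma_R+\tau\varrho_R}$ on $[0,1]$. The $M$-th derivative is $R^{-M}$ times a dominated quantity, so the remainder is negligible.

Every other term contains fewer than $M$ factors $\varrho_R$. We call their locations \emph{rough points}. A rough point is either a spike or a \emph{silent point} $(s,k)$. Silent points come from differentiating the exponential. They carry the weight $-\mu_ke^{-\beta_ks}ds$ and affect no potential. At each rough point $r$, of neuron $k_r$, we insert the Fourier integral for $\varrho_R$, with frequency $q_r$.

A \emph{diagram} consists of $\omega$, the silent points, the choice of the rough spikes, and the relative order of all these points and the recorded spikes. By \eqref{eq:Y}, for a given diagram and given frequencies, the integral over $t$ is a unimodular constant times
\begin{equation}\label{eq:osc}
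\int A(t)\exp\Big(\ii\sum_{l=1}^n\varphi_l(t_l)\Big)dt,
\end{equation}
taken over the times compatible with that order. The phases are
\begin{equation}\label{eq:phase}
\varphi_l(s)=\xi c_le^{\tilde\beta s}+q_le^{\beta_{w_l}s}+\sum_{r\text{ after }l}q_r\gamma_{k_rw_l}e^{\beta_{k_r}s}.
\end{equation}
Here $q_l=0$ if spike $l$ is not rough. The coefficients $c_l$ come from $\Phi_\vartheta$: they are $0$ in the first block and $\tilde\gamma_1$ in the second, while $c_a=\tilde\gamma_1-1$, $c_{a+1}=\tilde\gamma_2$ and $c_b=1$.

The amplitude $A$ is smooth on the domain of integration and does not depend on the frequencies. Apart from the factors $\mu_k$ of the silent points, its mixed derivative in $s$ distinct variables is $R^s$ times a dominated quantity. This follows from the bounds on $\sigma_R^{(s)}$, since the derivatives of the $Y_k$ in the recorded times are bounded, and each derivative can fall on at most $CZ$ factors.

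The frequencies are integrated against a density bounded by $\prod_rq_r^{-2}\one_{|q_r|\ge R}$. We call the integral of this bound over a set its \emph{mass}. The total mass is at most $C$. Given $\omega$ and the silent points, there are at most $CZ^C$ diagrams. By \eqref{eq:moments}, we obtain the following rule.

\begin{quote}
Suppose that, in each diagram, a set of frequencies has mass at most $x$, and that on this set oscillation improves the trivial bound for \eqref{eq:osc} by a factor $y$. Then these sets contribute $O_v(xy)$ to $I(\xi)$.
\end{quote}

We use two such improvements. Each $\varphi_l$ is a real sum of at most $M$ exponentials. So $\varphi_l'$ is monotone on a bounded number of intervals. Van der Corput's first derivative test bounds $|\int_Je^{\ii\varphi_l}|$ by $C/\lambda$ on any interval $J$ where $|\varphi_l'|\ge\lambda$. One integration by parts then gives:

\medskip\noindent
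\textbf{(O1)} If $|\varphi_l'|\ge\lambda$ on $[0,L]$ for some $l$, we gain a factor $CR/\lambda$.
\medskip

The Tur\'an--Nazarov inequality \citep{Nazarov} states that a sum $P$ of at most $M$ exponentials with exponents in $[-B,B]$ satisfies
\[
\sup_{[0,L]}|P|\le e^{BL}(C_*L/|E|)^{M-1}\sup_E|P|
\]
for every $E\subset[0,L]$ of positive measure, where $C_*$ is absolute. Hence, if $\sup_{[0,L]}|\varphi_l'|\ge R^3$, the set $\{|\varphi_l'|\le R^2\}$ has measure at most $CR^{-1/M}$. It is a union of a bounded number of intervals.

Now take $M^2$ pairwise non-consecutive indices $l$ with this property, and fix all other times. The chosen times range over a product of intervals. In each variable, use the trivial bound on $\{|\varphi_l'|\le R^2\}$ and integrate by parts elsewhere. Each variable gains $C(R^{-1/M}+R\cdot R^{-2})$. This proves:

\medskip\noindent
\textbf{(O2)} If $\sup_{[0,L]}|\varphi_l'|\ge R^3$ for $M^2$ pairwise non-consecutive indices, we gain a factor $CR^{-M}$.

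\subsection{The blocks force two large frequencies}\label{app:blocks}

There are fewer than $M$ rough points, and $K=2M^3+M$. Hence each block contains a \emph{run} of $2M^2$ consecutive recorded spikes with no rough point among or between them. Fix one run in each block. Let $\mathcal Z_a$ be the set of rough points between the two runs, and $\mathcal Z_b$ the set of those after the second run. By \eqref{eq:phase}, all spikes of a run have the same phase. These two phases are
\[
\varphi_{(1)}(s)=\sum_{r\in\mathcal Z_a\cup\mathcal Z_b}q_r\gamma_{k_r1}e^{\beta_{k_r}s},\qquad
\varphi_{(2)}(s)=\xi\tilde\gamma_1e^{\tilde\beta s}+\sum_{r\in\mathcal Z_b}q_r\gamma_{k_r1}e^{\beta_{k_r}s}.
\]
By (O2), up to a negligible term we may restrict to frequencies such that
\begin{equation}\label{eq:pin}
|\varphi_{(1)}'|\le R^3\quad\text{and}\quad|\varphi_{(2)}'|\le R^3\qquad\text{on }[0,L].
\end{equation}
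At $s=0$, this gives
\[
\sum_{r\in\mathcal Z_b}q_r\gamma_{k_r1}\beta_{k_r}=-\xi\tilde\gamma_1\tilde\beta+O(R^3),\qquad
\sum_{r\in\mathcal Z_a}q_r\gamma_{k_r1}\beta_{k_r}=\xi\tilde\gamma_1\tilde\beta+O(R^3).
\]
So each of $\mathcal Z_a$ and $\mathcal Z_b$ contains a point with $|q_r\gamma_{k_r1}|\ge c\xi$, which we call \emph{large}. Given the other frequencies, $x=q_r\gamma_{k_r1}$ is confined to an interval of length $CR^3$. The corresponding mass is
\[
\int\frac{dq_r}{q_r^2}=|\gamma_{k_r1}|\int\frac{dx}{x^2}\le CR^3\xi^{-2}.
\]
The set \eqref{eq:pin} therefore has mass at most $CR^6\xi^{-4}$. This proves the first statement.

The subset on which a third frequency exceeds $R^7$ in modulus has mass at most $CR^{-1}\xi^{-4}$, so it is negligible. From now on, each of $\mathcal Z_a$ and $\mathcal Z_b$ has exactly one large point, and all other frequencies are at most $R^7$ in modulus.

\subsection{The large frequencies sit at the marks}\label{app:marks}

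Suppose that the large point of $\mathcal Z_a$ is not the mark $a$. Compare \eqref{eq:phase} with $\varphi_{(1)}$ if that point comes after $a$, and with $\varphi_{(2)}$ if it comes before. By \eqref{eq:pin}, we obtain respectively
\[
\varphi_a'(s)=\xi(\tilde\gamma_1-1)\tilde\beta e^{\tilde\beta s}+O(R^7)
\qquad\text{or}\qquad
\varphi_a'(s)=-\xi\tilde\beta e^{\tilde\beta s}+O(R^7).
\]
Similarly, if the large point of $\mathcal Z_b$ comes after or before $b$, then respectively
\[
\varphi_b'(s)=\xi(1-\tilde\gamma_1)\tilde\beta e^{\tilde\beta s}+O(R^7)
\qquad\text{or}\qquad
\varphi_b'(s)=\xi\tilde\beta e^{\tilde\beta s}+O(R^7).
\]
Since $\tilde\gamma_1<0$, (O1) gains $CR/\xi$ in all four cases. The contribution is $O_v(R^7\xi^{-5})$, which is negligible. We may therefore assume that the large points are the two marks. Then \eqref{eq:pin} gives
\begin{equation}\label{eq:survive}
q_a+q_b=O(R^7),\qquad
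\xi\tilde\gamma_1\tilde\beta e^{\tilde\beta s}+q_b\gamma_{11}\beta_1e^{\beta_1s}=O(R^7)\quad\text{on }[0,L].
\end{equation}

Evaluating at $s=0$ and $s=1$ shows that $\xi|\tilde\beta-\beta_1|=O(R^7)$. Substituting \eqref{eq:survive} into \eqref{eq:phase} gives
\[
\varphi_b'(s)=\xi\Big(1-\frac{\tilde\gamma_1}{\gamma_{11}}\Big)\tilde\beta e^{\tilde\beta s}+O(R^7),\qquad
\varphi_{a+1}'(s)=\xi\Big(\tilde\gamma_2-\gamma_{12}\frac{\tilde\gamma_1}{\gamma_{11}}\Big)\tilde\beta e^{\tilde\beta s}+O(R^7).
\]
If $\xi\|\vartheta-\theta\|\ge R^9$, one of these has modulus at least $cR^9$ throughout $[0,L]$. By (O1), the remaining contribution is $O_v(R^{-2}\xi^{-4})$. This proves the second statement.

\subsection{The main term}

Let $\vartheta=\theta$. By \eqref{eq:survive}, the remaining frequencies satisfy $q_a=\xi+O(R^7)$ and $q_b=-\xi+O(R^7)$. Introduce the Fej\'er kernel
\[
\kappa(y)=\frac1{2\pi}\int\big(1-|q|/R^{14}\big)^+e^{\ii qy}dq,
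\]
which is non-negative and has integral one. Define $I^\sharp(\xi)$ in the same way as $I(\xi)$, but with different links. At mark $a$ use $-\xi^{-2}e^{\ii\xi y}\kappa(y)$. At mark $b$ use $-\xi^{-2}e^{-\ii\xi y}\kappa(y)$. Everywhere else, including in the exponential, use $\sigma_{R^7}$.

Expand $I^\sharp$ as before, using $\sigma_R+\tau(\varrho_R-\varrho_{R^7})$ away from the marks and multiplying each mark link by $\tau$. The mark links are $O(1/R)$, so the Taylor remainder is again negligible. We obtain the diagrams in which both marks are rough, with the same amplitudes and phases as before. Only the frequency densities change, and they are still bounded by $q^{-2}\one_{|q|\ge R}$. Hence Sections~\ref{app:blocks} and~\ref{app:marks} apply and leave the same set of frequencies.

On that set, the densities for $I$ and $I^\sharp$ are equal away from the marks. At the marks they are $-(2\pi q^2)^{-1}$ and $-(2\pi\xi^2)^{-1}(1-|q\mp\xi|/R^{14})^+$, whose ratio is $1+O(R^{-7})$. The set has mass at most $CR^6\xi^{-4}$. Therefore $I-I^\sharp$ is negligible.

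Write $y_a=Y_1(t_a^-)$ and $y_b=Y_1(t_b^-)$. Let $\cL_f^\flat$ be $\cL_f$ with the factors $f(y_a)$ and $f(y_b)$ deleted. By \eqref{eq:identity}, $\Phi_\theta+y_a-y_b=-H$, so
\[
I^\sharp(\xi)=\xi^{-4}\iint e^{-\ii\xi H}\chi(t)\,\kappa(y_a)\kappa(y_b)\,\cL^\flat_{\sigma_{R^7}}\,dt\,d\omega .
\]
Between hidden spikes, $\partial y_a/\partial t_a$ and $\partial y_b/\partial t_b$ are at least $1/B$. Also, $y_a$ does not depend on $t_b$. Integrating first in $t_b$ and then in $t_a$ gives $\int\kappa(y_a)\kappa(y_b)\,dt\le CZ^2$. Moreover, $\cL^\flat_{\sigma_{R^7}}-\cL^\flat_+$ is $R^{-7}$ times a dominated quantity. The expansion in the third statement follows, with
\[
d\nu=\chi(t)\,\kappa(y_a)\kappa(y_b)\,\cL_+^\flat\,dt\,d\omega ,
\]
and this measure has mass $O_v(1)$.

\subsection{Positivity and choice of the window}\label{app:positive}

We bound $\nu(H=0)$ from below by keeping only $\omega=\emptyset$. The potentials $V_1,V_2$ then depend only on $t$ and on $(\beta_i,\gamma_{ij},v_i)_{i,j\le2}$. When $\|v-\one\|\le1/4$, these parameters range over a compact set.

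For each value of the parameters, there are times $0<t_1<\dots<t_n$ such that $y_a=y_b=0$ and every other spike occurs at a positive potential. To construct a block, wait until $0<V_1<2$ and fire. Then repeat the following step. If $V_1>0$, fire again before it has risen by $|\gamma_{11}|/2$. If $V_1\le0$, wait until $0<V_1<|\gamma_{11}|/2$ and fire. Since $K\ge4B+2$, the last spike of the block leaves $V_1<0$. Place the mark at the next zero of $V_1$. After the first mark, wait until $V_2>0$ and fire neuron 2. Then construct the second block and mark in the same way.

The map $(t_a,t_b)\mapsto(y_a,y_b)$ has a triangular Jacobian with positive diagonal. So the construction persists when the parameters and the other times vary in a small neighbourhood, and $(y_a,y_b)$ ranges over a fixed neighbourhood of zero. By compactness, finitely many such neighbourhoods cover the parameter set. Choose $L$ so large that $\chi=1$ on all the corresponding sets of times.

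On these sets $\cL_+^\flat\ge c$, since $\mu_1,\mu_2\ge1/B$ and all potentials are bounded. For large $R$, the kernel $\kappa$ puts mass at least $1/2$ on any fixed neighbourhood of zero. Changing variables from $(t_a,t_b)$ to $(y_a,y_b)$ gives $\nu(H=0)\ge c$. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\paragraph{Mean of one window.}
Let $u(\vartheta,v)=\EE[U_0(\vartheta)\mid V(0)=v]$, and let $\mathcal N$ be the standard normal law. Since $\psi(y)=\int x^4e^{\ii xy}\mathcal N(dx)$,
\[
u(\vartheta,v)=\int x^4I(x/h)\,\mathcal N(dx).
\]
We have $|I|\le1$ and $m\ge76$. So the ranges $|x|\le R^{15}h$ and $|x|\ge R$ contribute $O(h^4/R)$. By the first statement of Proposition~\ref{prop:fourier}, the range $R^{15}h\le|x|\le R^{-7}$ contributes $O_v(h^4/R)$. On the remaining range we apply the second and third statements. This gives
\begin{align}
u(\vartheta,v)&=O_v(h^4/R)\qquad\text{if }\|\vartheta-\theta\|\ge hR^{16},\label{eq:far}\\
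u(\theta,v)&=h^4\int e^{-H^2/(2h^2)}d\nu+O_v(h^4/R)\ \ge\ c\,h^4\,\one_{\|v-\one\|\le1/4}-O_v(h^4/R).\label{eq:near}
\end{align}

\paragraph{Fluctuations.}
We have $p_v=O_v(1)$ and $\partial\Phi_\vartheta/\partial t_b\ge1/B$. Hence $\EE[U_0(\vartheta)^2\mid V(0)=v]=O_v(h)$. By Assumption~\ref{ass}(iii) and Markov's inequality, the event
\[
\sum_j(1+\|V(jL)\|)^C\le TR^{1/2}
\]
has probability at least $1-CR^{-1/2}$. We work on this event.

By the Markov property, $U_j(\vartheta)-u(\vartheta,V(jL))$ are bounded martingale differences. Their conditional variances sum to at most $CThR^{1/2}$. We use the inequality of \citet{Freedman}: a martingale with increments bounded by $C$ exceeds $x$, while its predictable variance is at most $s^2$, with probability at most $\exp(-x^2/(2s^2+2Cx))$. Take $x=Th^4R^{-1/8}$. Since $Th^7=R$, this probability is at most $\exp(-cR^{1/4})$. The grid has $O(h^{-18})$ points. So with probability tending to one, uniformly over $\cC_B^-$, every grid point satisfies
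\[
\Big|\sum_j\big(U_j(\vartheta)-u(\vartheta,V(jL))\big)\Big|\le Th^4R^{-1/8}.
\]

Let $\mathcal R$ be the number of windows with $\|V(jL)-\one\|\le1/4$. By \eqref{eq:far}, the criterion is at most $CTh^4R^{-1/8}$ at all grid points with $\|\vartheta-\theta\|\ge hR^{16}$. Each $U_j$ is $(C/h)$-Lipschitz in $\vartheta$. So by \eqref{eq:near}, the criterion at the grid point nearest to $\theta$ is at least $c\,h^4\mathcal R-CTh^4R^{-1/8}$. Consequently $\|\hat\theta_T-\theta\|<hR^{16}$ as soon as $\mathcal R\ge CTR^{-1/8}$.

\paragraph{Number of windows starting near rest.}
Fix $z\ge1$ and let $n_T=\lfloor T/L\rfloor$. With probability at least $1-2Be^{-z/B}$, at least half of the windows start with $\|V\|\le z$. Choose an integer $r\geq1$ such that $(z+1)e^{-rL/B}\le1/4$. From a state with $\|V\|\le z$, no neuron fires during $r$ windows with probability at least $p=e^{-B(z+1)rL}$. After such a silence, $\|V-\one\|\le1/4$.

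Let $\eta_j$ be the indicator of $\|V((j+r)L)-\one\|\le1/4$. Centre $\eta_j$ by its conditional expectation given the past at time $jL$. The centred variables are uncorrelated at lags of at least $r$, so their sum has variance at most $2rn_T$. Hence $\mathcal R\ge pn_T/4$ with probability at least $1-2Be^{-z/B}-o(1)$, uniformly over the class.

Let $T\to\infty$ and then $z\to\infty$. The theorem follows, since $hR^{16}=T^{-(m-16)/(7m+1)}$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In this appendix, $C$ denotes an absolute constant.

\subsection{The two networks}

Let $0<\delta<1/3$ and $\tau\in[0,1]$. Take an empty history and
\[
\beta_1=1,\qquad\mu_1=1+\tau\delta,\qquad\alpha_{11}=-1,\qquad\alpha_{12}=1 .
\]
The other neurons receive no input, and neuron 2 has rate one. Let $X=\mu_1V_1$, so that the intensity of $N^1$ is $X(t^-)^+$. The hidden input to $X$ has two independent parts.
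\begin{itemize}
\item The \emph{weak input} comes from three neurons $l=1,2,3$, with weights $l\delta$ and rates $4-\tau\zeta_l$, where $(\zeta_1,\zeta_2,\zeta_3)=(3,-3/2,1/3)$.
\item The \emph{strong input} arrives at the times $s_1<s_2<\cdots$ of a Poisson process of rate $13$. Its jumps are $J_k+J_k'$, where all $J_k,J_k'$ are independent with the logistic density $g$. This density satisfies $|g'|\le g$ and $|g''|\le g$.
\end{itemize}

To obtain a finite network, round the strong jumps towards zero onto a finite grid, and assign one hidden neuron to each non-zero value. Couple the rounded and unrounded models by thinning. They produce different recorded spikes in $[0,T]$ with probability at most $CT$ times the mean rounding error, which can be made arbitrarily small. It therefore suffices to study the unrounded model.

Neuron 1 fires only when $X>0$, so each of its spikes leaves $X>-1$. It follows that
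\begin{equation}\label{eq:Xbound}
|X(t)|\le3+\sum_{u\le t}|\text{jump at }u|\,e^{-(t-u)},
\end{equation}
where the sum is over the hidden input and the spikes of neuron 2. The right side has a uniformly bounded exponential moment. Hence the rounded networks belong to $\cC^-_{B_0}$ for an absolute $B_0$.

Between $\tau=0$ and $\tau=1$, both $\gamma_{11}$ and $\gamma_{12}$ change by at least $\delta/2$. We will show that, for $\delta=c_1T^{-1/7}$ with $c_1$ small, the two laws of the observations are at total variation distance at most $1/2$ for large $T$. Le Cam's two-point bound then gives the theorem, with $c_0=c_1/4$.

\subsection{An enlarged observation}

Reveal the times $s_k$ and the values $W_k=X(s_k^-)+J_k$. This can only increase the distance. Since $X(s_k)=W_k+J_k'$, the future is independent of the past given $W_k$. The observation thus becomes a Markov chain of segments $(s_k,s_{k+1}]$.

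Consider one segment, with time shifted to start at zero. Condition on its initial value $W_k=x_0$, on its duration $S\le\log(1/\delta)$, and on the spikes of neuron 2. The laws of the last two do not depend on $\tau$. What remains to be observed is the spike times $t_1,t_2,\dots$ of neuron 1 and the value $W_{k+1}=x_1$.

If $x=X(0)$, then $e^tX(t)=x+y(t)$, where
\[
y(t)=\mu_1(e^t-1)+\sum_{0<u\le t}(\text{jump at }u)\,e^u .
\]
This sum is over recorded spikes and weak input. Let $n_*$ be one plus the number of these jumps in the segment, and put $y_l=y(t_l^-)$. For $u\in(0,S)$, split the likelihood at time $u$:
\begin{align*}
F_u(x)&=g(x-x_0)\prod_{t_l\le u}e^{-t_l}(x+y_l)^+\ \exp\Big(-\int_0^ue^{-t}(x+y(t))^+dt\Big),\\
G_u(x)&=g\big(x_1-e^{-S}(x+y(S))\big)\prod_{t_l>u}e^{-t_l}(x+y_l)^+\ \exp\Big(-\int_u^Se^{-t}(x+y(t))^+dt\Big).
\end{align*}
Put $\Psi_u(\eta)=\int F_u(x)G_u(x+\eta)\,dx$. The value $\Psi(0):=\Psi_u(0)$ does not depend on $u$. It is the density of the observation given the weak input. So the density of the observation is $f_\tau=\EE\,\Psi(0)$, where the expectation is over the weak input.

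An additional jump of size $l\delta$ at time $u$ replaces $\Psi(0)$ by $\Psi_u(l\delta e^u)$. Also, $\partial_\tau y(t)=\delta\int_0^te^udu$. The derivative of a Poisson expectation with respect to the rate is the integral of the effect of adding one point \citep[Chapter~19]{LP}. Therefore
\begin{equation}\label{eq:derivative}
\partial_\tau f_\tau=\EE\int_0^S\Delta_{\delta e^u}\Psi_u\,du,\qquad
\Delta_\eta\Psi=\eta\Psi'(0)-\sum_{l=1}^3\zeta_l\big(\Psi(l\eta)-\Psi(0)\big).
\end{equation}
The coefficients $\zeta_l$ were chosen so that $\Delta_\eta$ annihilates cubic polynomials.

\subsection{The information in one segment}

Fix $u$ and write $\eta=\delta e^u\le1$. We show below that $F_u''$ and $G_u''$ are finite measures. It follows that $\Psi_u''''$ is the image of $F_u''\otimes G_u''$ under $(x,x')\mapsto x'-x$. Taylor's formula then gives
\begin{equation}\label{eq:peano}
|\Delta_\eta\Psi_u|\le C\eta^3\iint\one_{0\le x'-x\le3\eta}\,|F_u''|(dx)\,|G_u''|(dx').
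\end{equation}

Let $Q(x)$ be either of the two integrals in the exponents. Then $0\le Q'\le1$. Also $0\le Q''\le n_*$, because $y$ increases at speed at least one between its jumps. Define $\bar F$ and $\bar G$ by replacing each factor $(x+y_l)^+$ in $F_u$ and $G_u$ by $(x+y_l)^++\one_{x+y_l\ge0}$. Leibniz's rule gives
\[
|F_u''|(dx)\le Cn_*^2\,\bar F(x)\Big(dx+\sum_{t_l\le u}\delta_{-y_l}(dx)\Big),
\]
and the analogous bound for $G_u$, with atoms indexed by $t_l>u$.

The functions $\log g$ and $Q$ are $1$-Lipschitz. Hence $\bar F(x)\le CF_u(z)$ and $\bar G(x)\le CG_u(z)$ whenever $1\le z-x\le5$. On the domain of integration in \eqref{eq:peano}, we deduce that
\[
\bar F(x)\bar G(x')\le C\int_{x+4}^{x+5}F_u(z)G_u(z)\,dz .
\]
Let $\mathcal A$ be the event that $|y_l-y_{l'}|\le3\delta e^S$ for some $l\ne l'$. In \eqref{eq:peano}, a pair of atoms contributes only on $\mathcal A$. Every other pairing involves Lebesgue measure and gains a factor $\eta$. Thus
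\[
|\Delta_\eta\Psi_u|\le C\eta^3n_*^6\,(\eta+\one_{\mathcal A})\,\Psi(0).
\]
By \eqref{eq:derivative} and Bayes' formula, the score $\ell=\partial_\tau\log f_\tau$ satisfies
\begin{equation}\label{eq:score}
|\ell|\le C\delta^3e^{5S}\,\EE\big[n_*^6(\delta+\one_{\mathcal A})\,\big|\,\text{observation}\big].
\end{equation}

It remains to see that $\mathcal A$ is rare. Let $n_0$ be the number of weak and neuron 2 spikes in the segment. Given these spikes and $J_k'$, the train $N^1$ is a thinning of a Poisson process of rate $\bar X=|x_0|+|J_k'|+2+n_0$. Let $\bar n\ge n_*$ be $1+n_0$ plus the number of points of that process.

On $\mathcal A$, one of these points falls at a time $t$ where $y(t^-)$ is within $3\delta e^S$ of an earlier $y_l$. This set of times is predictable and has length at most $6\delta e^S\bar n^2$. The Mecke formula \citep[Chapter~4]{LP} gives
\[
\EE\big[n_*^{12}\one_{\mathcal A}\big]\le6\delta e^S\,\EE\big[\bar X(\bar n+1)^{14}\big]\le C\delta\,e^{2S}(1+|x_0|)^C,
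\]
where we have also averaged over neuron 2. Combining this with \eqref{eq:score} and Jensen's inequality, we obtain
\begin{equation}\label{eq:fisher}
\EE[\ell^2\mid x_0,S]\le C\delta^7e^{12S}(1+|x_0|)^C .
\end{equation}

\subsection{Summation over segments}

Take the $\lceil26T\rceil$ segments that follow $s_1$. With probability tending to one, they extend beyond $T$. Each lasts longer than $\log(1/\delta)$ with probability $\delta^{13}$, and $T\delta^{13}\to0$. These events do not depend on $\tau$, so we may discard them.

Condition on $W_1$. The scores of the successive segments, multiplied by $\one_{S\le\log(1/\delta)}$, are martingale differences. Each duration is independent of the initial value of its segment, and $\EE\,e^{12S}=13$. The argument for \eqref{eq:Xbound} shows that $\EE[(1+|W_k|)^C\mid W_1]\le C(1+|W_1|)^C$, uniformly in $k$ and $\tau$. By \eqref{eq:fisher}, the total score has second moment at most $CT\delta^7(1+|W_1|)^C$.

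The total variation distance is bounded by the integral over $\tau$ of the $L^1$ norm of the score. Given $W_1$, the two laws of these segments are therefore at distance at most $C(T\delta^7)^{1/2}(1+|W_1|)^C+o(1)$.

Finally, consider the initial interval $[0,s_1]$. Under the thinning coupling, the two potentials differ by $O(\delta)$ in mean until their recorded spikes disagree. Since $\int|g'|\le1$, the recorded spikes and $W_1$ can be coupled with failure probability $O(\delta)$. The total distance is thus at most $C(T\delta^7)^{1/2}+o(1)=Cc_1^{7/2}+o(1)$, which is less than $1/2$ for small $c_1$ and large $T$. \qed

\section{Proof of Theorem~\ref{th:exc}}\label{app:exc}

Fix an integer $p>1/\varepsilon$ and let $\delta=T^{-1/p}$. Put $\zeta_l=(-1)^{l-1}\binom pl/l$ for $1\le l\le p$. By Newton's forward difference formula, the functional
\[
\Delta P=\delta P'(0)-\sum_{l=1}^p\zeta_l\big(P(l\delta)-P(0)\big)
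\]
annihilates polynomials of degree at most $p$. Let $c_p=1/\sum_l|\zeta_l|$.

Take an empty history, $\beta_1=1$, $\mu_1=1+\tau c_p\delta$, $\alpha_{11}=0$ and $\alpha_{12}=1$. Neuron 2 is a Poisson process of rate one. Add $p$ hidden Poisson neurons, with weights $l\delta$ on neuron 1 and rates $c_p(2|\zeta_l|-\tau\zeta_l)$. For $p\delta\le1$, these networks belong to $\cC_{B_0}^+$, after increasing the absolute constant $B_0$ if necessary.

Given its input, $N^1$ is a Poisson process with intensity $X\ge1$. Adding $\eta e^{-(t-u)}\one_{t>u}$ to this intensity multiplies the likelihood by
\[
P_u(\eta)=\exp\big(-\eta(1-e^{-(T-u)})\big)\prod_{t_l>u}\Big(1+\frac{\eta e^{-(t_l-u)}}{X(t_l)}\Big).
\]
The absolute values of the Taylor coefficients of $P_u$ have a sum whose expectation is at most $e^2$. Hence $\EE|\Delta P_u|\le C_p\delta^{p+1}$.

As in \eqref{eq:derivative}, the score is the conditional expectation, given the observations, of
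\[
c_p\delta P_0'(0)+c_p\int_0^T\Delta P_u\,du .
\]
The first term accounts for the change in $X(0)$. The laws for $\tau=0$ and $\tau=1$ are therefore at total variation distance at most $C_p(\delta+T\delta^{p+1})$, which tends to zero. Their values of $\gamma_{12}$ differ by at least $c_p\delta/2$, which exceeds $2T^{-\varepsilon}$ for large $T$. Le Cam's bound concludes the proof. \qed

\section{Proof of Proposition~\ref{prop:mle}}\label{app:mle}

Let the fitted decay rates lie in $[\beta_-,\beta_+]$, with $\beta_->0$. For integers $k$, put
\[
Z_k=\|V(k)\|+\int_{(0,k]}e^{-\beta_-(k-s)}\,d(N^1+N^2)(s).
\]
By Assumption~\ref{ass}, $\sup_k\EE Z_k<\infty$. By Fatou's lemma, there is almost surely an integer $z$ such that $Z_k\le z$ for infinitely many $k$.

Fix $i,j\in\{1,2\}$ and integers $z,r\ge1$. Choose $r'$ so large that, starting from $\|V\|\le z$, a burst of $r'$ spikes of neuron 3 keeps $V_1$ and $V_2$ above one for the rest of a unit interval, even after $r$ recorded spikes. Consider the event that the only spikes in $(k,k+1]$ are $r'$ spikes of neuron 3, then $r$ spikes of neuron $j$, then one spike of neuron $i$. On $\{Z_k\le z\}$, its conditional probability is bounded below by a positive constant. By the conditional Borel--Cantelli lemma, almost surely on $\{Z_k\le z\text{ infinitely often}\}$ it occurs at some such $k$.

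If $\tilde\alpha_{ij}<0$, the fitted intensity at the last spike of this pattern is at most
\[
\big(C(1+z)+re^{-\beta_+}\tilde\alpha_{ij}\big)^+,
\]
where $C$ depends only on the compact parameter set. This intensity must be positive, because a parameter with non-negative weights has positive likelihood. Hence $\tilde\alpha_{ij}\ge-Ce^{\beta_+}(1+z)/r$ for all large $T$. Letting $r\to\infty$ completes the proof. \qed

\end{document}
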